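# THE BIAS–VARIANCE FRONTIER OF GUIDED REGRESSION IN NONCONVEX MODELS, UP TO A LOGARITHM

Claude

*Autonomous unpublished manuscript*

□ *Parametric guides lower the bias of a smoother while keeping its variance. We ask how far any estimator can go in this direction when the guide is unknown, which usually makes the model nonconvex. We consider linear functionals, Gaussian errors with known variances, models approximated by polynomially many convex sets, and ratios of standard deviation to bias that are at most polynomial in n. Within a factor of order log n, and a small relative change in variance, the least worst-case bias is found by convexifying only the part of the model that lies below the noise level. A guided estimator attains it. The comparison is with all estimators whose bias is also controlled on a symmetric star-shaped set generating the differences of the model. For selection of regressors this set is the model itself. For additive guides with J terms it is the model with 2J terms. We compute the frontier, up to logarithms, in four white noise models. Each has a range in which a polynomial increase in variance reduces bias only logarithmically.*

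**Keywords** Bias–variance tradeoff; Nonconvex parameter space; Parametric guide.

**JEL Classification** C13; C14.

## 1. INTRODUCTION

A smaller bandwidth buys less bias at the cost of more variance. Parametric guidance, introduced by Hjort and Glad (1995) and Glad (1998), tries to obtain the first without paying the second. Martins-Filho, Mishra, and Ullah (2008), hereafter MMU, unified several such methods by writing the regression function as $m=g(\cdot;\theta)+g(\cdot;\theta)^\alpha r$, fitting the guide $g$, and smoothing to estimate $r$. They showed that the limiting variance is that of the local linear estimator, whereas the bias can be much smaller. They also noted that their theory does not cover an exponent $\alpha$ chosen from the data. Fan et al. (2009) study a similar family for quasi-likelihoods.

These results compare particular estimators. They do not say how small the bias can be made at a given variance, or whether some other procedure would beat guidance. To pose these questions, let $r$ range over a convex smoothness class $\mathcal R$ and put

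$$F=\{g(\cdot;\theta)+g(\cdot;\theta)^\alpha r:\ \theta\in\Theta,\ \alpha\in[\alpha_0,\alpha_1],\ r\in\mathcal R\}. \tag{1}$$

For a linear functional $T$, such as $Tm=m(x)$, define the *bias–variance frontier*

$$\mathcal B_F(s)=\inf\Big\{\sup_{m\in F}|E_m\hat t-Tm|:\ V_m(\hat t)\le s^2\text{ for all }m\Big\}. \tag{2}$$

The infimum is over all estimators. The variance bound must hold whether or not the model is correct.

For convex $F$ and Gaussian errors, Low (1995), building on Donoho (1994), showed that

$$\mathcal B_F(s)=\tfrac12\sup\{Td-s\|d\|:\ d\in F-F\}, \tag{3}$$

where $\|\cdot\|$ measures a function in units of noise. But (1) is generally not convex when $\alpha$ is unknown or $\theta$ enters nonlinearly.

For unions of convex sets, Cai and Low (2004) and Juditsky and Nemirovski (2020) determine the minimax risk up to logarithms. This locates only the part of the frontier where bias and standard deviation balance. Derumigny and Schmidt-Hieber (2023) give general inequalities for bounding the tradeoff from below and apply them to several models, including sparse ones. Li and Zhang (2026) and Zhou (2026) obtain minimax risks when a given black-box predictor is the guide. We know of no counterpart of (3) for nonconvex models.

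The main contribution of this article is such a counterpart, under Assumptions A1–A3 below. Up to a logarithmic factor, one must add to $F-F$ in (3) the convex hull of those perturbations that are too small to be detected. The reason is that on such perturbations every estimator is matched, up to a logarithm, by a linear one. Larger perturbations can be removed by a first stage fit. Hence a linear smoother applied to the residuals from a guide is nearly optimal at every variance level. In general the competing estimator must control its bias on differences of members of $F$ as well as on $F$. Assumption A3 makes this precise.

The added convex hull can change the shape of the frontier, as two white noise examples show.

**Example 1.** Let the guide be known, with a steep transition at $x$, and let $r$ have two bounded derivatives. If $\alpha$ is known, variance $1/(nh)$ allows bias of order $h^2$. If $\alpha\in[0,1]$ is unknown, the bias of every estimator is at least of order $n^{-2/5}/\log n$, as long as $h$ is polynomially larger than the width of the transition.

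**Example 2.** Let the guide be a broken line with an unknown break, and let $\alpha=0$. The least bias stays at $n^{-2/5}$, up to logarithms, while the variance rises from $n^{-4/5}$ to $n^{-3/5}$.

Several ideas are borrowed. That near unbiasedness can force a large variance goes back to Doss and Sethuraman (1989) and Liu and Brown (1993). That regularity forces linearity appears in van der Vaart (1989) and Hirano and Porter (2012). Our quantitative version isolates the linear term of a Hermite expansion by Bernstein's inequality, a device of Pisier (1980). Related polynomial arguments appear in Cai and Low (2011). The estimator combines the pairwise separation of Cai and Low (2004) and Juditsky and Nemirovski (2020) with the extension formula of McShane (1934). Choosing correction weights by a convex program is familiar from Javanmard and Montanari (2014).

Section 2 defines the estimators and Section 3 states the general results. Section 4 computes four frontiers, Section 5 concludes, and the Appendix contains the proofs.

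## 2. THE CLASS OF ESTIMATORS

Let $y_i=m(x_i)+\varepsilon_i$ for $i=1,\dots,n$. We condition on the regressors, which may have any dimension, and take the errors to be independent $N(0,\sigma^2(x_i))$ with $\sigma$ known. Put

$$\langle f,f'\rangle=\sum_{i=1}^n\frac{f(x_i)f'(x_i)}{\sigma^2(x_i)},\qquad \langle w,Y\rangle=\sum_{i=1}^n\frac{w(x_i)y_i}{\sigma^2(x_i)}=\langle w,m\rangle+\xi(w).$$

Every linear smoother has the form $\langle w,Y\rangle$. Its standard deviation is $\|w\|$, and its bias at $m$ is $-b_w(m)$, where

$$b_w(f)=Tf-\langle w,f\rangle .$$

Given a guide $f$, the additively corrected estimator is

$$\tilde m(f)=Tf+\langle w,Y-f\rangle=\langle w,Y\rangle+b_w(f).$$

With local linear weights and $f=g(\cdot;\hat\theta)$, this is the estimator of MMU with $\alpha=0$. We allow any fixed weights $w$ and let the guide range over $F$. Thus both $\theta$ and $\alpha$ are handled in the first stage.

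The smoother needs to be accurate only on functions that the first stage cannot tell apart. We therefore require, for some $\beta,\gamma\ge0$,

$$|b_w(d)|\le\beta+\gamma\|d\|\qquad\text{for all }d\in F-F. \tag{4}$$

The first stage uses the moment conditions $E\langle u,Y-m\rangle=0$ for $u$ in a finite set $U$, supplied by Lemma 1. Write $|z|_U=\max_{u\in U}|\langle u,z\rangle|$ and $|\xi|_U=\max_{u\in U}|\xi(u)|$. Penalizing each guide by its lack of fit, define

$$\hat m=\frac12\inf_{f\in F}\big\{\tilde m(f)+\gamma|Y-f|_U\big\}+\frac12\sup_{f\in F}\big\{\tilde m(f)-\gamma|Y-f|_U\big\}. \tag{5}$$

We call (5) a *guided estimator*. The choice $w=0$, which omits the second stage, is allowed.

## 3. BIAS AND VARIANCE

### 3.1. The Estimator $\hat m$

The following assumptions cover both the regression above and its white noise version. The model $F$ need not have the form (1).

**Assumption A1.** 1. $\mathcal L$ is a real linear space with a positive semidefinite inner product, and $\mathcal H$ is the associated Hilbert space; 2. For an unknown $m\in\mathcal L$ we observe $\langle w,Y\rangle=\langle w,m\rangle+\xi(w)$, $w\in\mathcal H$, where $\xi$ is a centered Gaussian process with covariance $\langle w,w'\rangle$; 3. $T$ is a linear functional on $\mathcal L$, not necessarily continuous, and $F\subset\mathcal L$ is nonempty.

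**Assumption A2.** There are convex sets $F_1,\dots,F_N\subset F$ and $\eta\ge0$ such that each $f\in F$ has an $f^\circ\in\bigcup_jF_j$ with $|T(f-f^\circ)|\le\eta$ and $\|f-f^\circ\|\le\eta$.

Write $\delta_N=\sqrt{2\log(2N^2)}$.

For (1) with $Tm=m(x)$, suppose that $\Theta\subset\mathbb R^q$ is compact, $\mathcal R$ is uniformly bounded, and $\sigma$ is bounded away from zero. Suppose also that $g$ lies between two positive constants and is uniformly Lipschitz in $\theta$. A grid in $(\theta,\alpha)$ then gives A2 for any $0<\eta<1$, with $\log N=O(\log(n/\eta))$. No smoothness of the guide in $x$ is needed.

**Lemma 1.** *Assume A1, A2, and (4), and put $\beta'=\beta+2\eta(1+\|w\|+\gamma)$. There is a set $U$ of at most $N^2$ vectors in the unit ball of $\mathcal H$ such that $|b_w(d)|\le\beta'+\gamma|d|_U$ for all $d\in F-F$.*

**Theorem 1.** *Under the conditions of Lemma 1:*

*(a) $V_m(\hat m)\le(\|w\|+\gamma)^2$ for every $m\in\mathcal L$.*

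*(b) For $m\in F$,*
$$|\hat m-Tm-\xi(w)|\le\beta'/2+\gamma|\xi|_U,\qquad E|\xi|_U\le\delta_N .$$

*(c) If $m\in F$ and $\hat f\in F$ minimizes $|Y-f|_U$ to within one, then*
$$|\tilde m(\hat f)-Tm-\xi(w)|\le\beta'+\gamma(2|\xi|_U+1).$$

Part (c) shows that the ordinary two-stage estimator has essentially the same expansion as (5). The advantage of (5) is the variance bound outside the model.

### 3.2. Arbitrary Estimators

Call $S\subset\mathcal L$ *balanced* if $td\in S$ whenever $d\in S$ and $|t|\le1$. For such a set and $\delta>0$, define the *locally convexified modulus*

$$M(s,\delta)=\sup\big\{Td-s\|d\|:\ d\in(F-F)\cup\operatorname{conv}\{f\in S:\|f\|\le\delta\}\big\}. \tag{6}$$

Let $\hat t$ be any estimator, with mean $\mu(m)=E_m\hat t$, and put

$$R_k(\delta)=\Big(\sum_{j>k}\delta^{2j}/j!\Big)^{1/2}.$$

**Lemma 2.** *Assume A1.*

*(a) If $V_{m_0}(\hat t)\le s^2$, there is $w\in\mathcal H$ with $\|w\|\le s$ such that the following holds. For every $d\in\mathcal L$ and $k\ge1$, some polynomial $P$ of degree at most $k$ satisfies*
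$$P'(0)=\langle w,d\rangle,\qquad \sup_{|t|\le1}|\mu(m_0+td)-P(t)|\le sR_k(\|d\|).$$
*Moreover, $R_k(\delta)\le2^{-k}$ when $\delta\le\sqrt k/4$.*

*(b) If $V_m(\hat t)\le s^2$ for all $m$, then $|\mu(m)-\mu(m')|\le s\|m-m'\|$.*

The next theorem extracts a good linear smoother from an arbitrary estimator.

**Theorem 2.** *Assume A1 and let $S$ be balanced. Suppose that $V_{m_0}(\hat t)\le s^2$ and that $\hat t$ has absolute bias at most $B>0$ on $m_0+S$. Put $k=\lceil\log_2(2+s/B)\rceil$.*

*(a) The vector $w$ of Lemma 2 satisfies, for all $d\in S$ and all integers $j\ge1$,*
$$|b_w(d)|\le j\big(B+sR_j(\|d\|)\big), \tag{7}$$
*and*
$$|b_w(d)|\le\big(2k+8\sqrt k\,\|d\|\big)B. \tag{8}$$

*(b) If also $V_m(\hat t)\le s^2$ for all $m$, and the absolute bias on $F$ is at most $B$, then*
$$M(s,\delta)\le(2k+8\delta\sqrt k)B\qquad\text{for every }\delta>0. \tag{9}$$

To turn this smoother into a guided estimator, $S$ must generate the differences of the model.

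**Assumption A3.** $S$ is balanced, and there is $A\ge1$ such that every $d\in F-F$ is a finite sum $\sum_ic_id_i$ with $d_i\in S$, $\sum_i|c_i|\le A$, and $\sum_i|c_i|\,\|d_i\|\le A\|d\|$.

The main result follows.

**Theorem 3.** *Assume A1–A3. Let $s>0$ and $0<\epsilon\le1$.*

*(a) If $M(s,\delta_N)<\infty$, there is a guided estimator with $\|w\|\le s$, with standard deviation at most $(1+\epsilon)s$ at every $m\in\mathcal L$, and with*
$$\sup_{m\in F}E_m|\hat m-Tm-\xi(w)|\le\frac{2A}{\epsilon}M(s,\delta_N)+\eta(1+2s). \tag{10}$$
*The same quantity bounds its absolute bias on $F$.*

*(b) Suppose that some estimator has standard deviation at most $s$ at every $m$, and absolute bias at most $B>0$ on $F$ and on a translate of $S$. Then (a) applies and, with $k$ as in Theorem 2, the right side of (10) is at most*
$$\frac{2A}{\epsilon}\big(2k+8\delta_N\sqrt k\big)B+\eta(1+2s).$$

For an asymptotic reading, let $A$ be bounded, let $N$ and $s/B$ be at most polynomial in $n$, and let $\eta(1+2s)\le B$. Every estimator covered by (b) is then matched by a guided estimator with standard deviation at most $(1+\epsilon)s$ and bias $O(B\log n/\epsilon)$.

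If also $B\log n=o(s)$, take $\epsilon=(B\log n/s)^{1/2}$. Then, uniformly over $F$,

$$\hat m-Tm=\xi(w)+o_p(s),\qquad \xi(w)\sim N(0,\|w\|^2),\quad\|w\|\le s .$$

Thus the first stage is asymptotically negligible, as it is in MMU. Here this requires neither identification nor root-$n$ estimation of $(\theta,\alpha)$.

*The role of $S$:* There are two main ways to meet A3.

First, any balanced $S\supset F-F$ works with $A=1$. For example, let $\alpha=0$, let $\mathcal R$ be symmetric, and let the guide be a sum of $J$ nonlinear terms with coefficients in $[-1,1]$. Then $S$ can be the model with $2J$ terms and residual class $2\mathcal R$.

Second, one can sometimes take $S=F$, so that (9) and (10) bound the frontier (2) from both sides. Let $F$ be a union of symmetric convex sets. Suppose that for any $f$ and $f'$ in two of them, their intersection contains a $p$ with $\|f-p\|\le A_0\|f-f'\|$. The identity

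$$f-f'=2\cdot\frac{f-p}2-2\cdot\frac{f'-p}2$$

gives A3 with $A=\max(4,2A_0+1)$. In white noise on a cube, this holds with $A_0=1$ for a Hölder ball of functions of a few unknown regressors. Indeed, averaging $f$ over the regressors not used by $f'$ is an orthogonal projection that preserves the ball.

The bias condition on a translate of $S$ cannot simply be dropped. Let $F=\{(z,z^2):|z|\le1\}$, observe $Y\sim N(z,1)$, and let $T$ be the second coordinate. For $S\supset F-F$, averaging $(1,1)$ and $(-1,1)$ gives $M(s,1)\ge1$. Yet a truncation of $Y^2-1$ has bias on $F$ that is exponentially small in $s$.

*The role of the logarithm:* For convex symmetric $F$ and $S=F-F$, formula (3) says that the frontier equals $M/2$. At the other extreme, the factor in (9) is attained.

**Proposition 1.** *For every odd $q\ge3$ there are a model $F=S$, consisting of three segments, and an estimator satisfying the conditions of Theorem 2(b), such that $k\le Cq$ and $M(s,\sqrt q)\ge qB/2$. Here $C$ is an absolute constant.*

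## 4. FOUR FRONTIERS

Consider $dY(u)=m(u)\,du+n^{-1/2}dW(u)$ on $[-1,1]^D$. Let $\mathcal L$ be the bounded Borel functions, so that $\|m\|^2=n\int m^2$, and let $Tm=m(0)$. Put

$$\mathcal R=\{r\in C^2(\mathbb R):\ |r|,|r'|,|r''|\le1\}.$$

Fix a smooth, odd, nondecreasing function $\chi$ with $\chi(u)=1$ for $u\ge1$. Fix also $\lambda>1/4$ and $\zeta>0$ with $\zeta\ne\lambda$. We allow the variance of a kernel estimator with bandwidth $h$:

$$s^2=\frac1{nh},\qquad h=n^{-\zeta}.$$

In Table 1, $D=1$ except in model (d), where $D\ge2$.

**TABLE 1** Models and frontiers

| Unknown feature | Members of $F$, with $r\in\mathcal R$ | Rate $\psi_n$ |
|---|---|---|
| (a) Exponent | $g+g^\alpha r$, where $g(u)=e^{\chi(n^\lambda u)}$ and $\alpha\in[0,1]$ | $h^2+n^{-2/5}$ if $\zeta<\lambda$; $h^2$ if $\zeta>\lambda$ |
| (b) Frequency | $\theta_1\cos\tau u+\theta_2\sin\tau u+r(u)$, where $\theta_i\in[-1,1]$ and $\tau\in[0,n^\lambda]$ | $h^2+n^{-1/2}$ if $\zeta<\lambda$; $h^2$ if $\zeta>\lambda$ |
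| (c) Kink | $\theta\lvert u-\tau\rvert+r(u)$, where $\theta,\tau\in[-1,1]$ | $h^2+\min(h,n^{-2/5})$ |
| (d) Index | $r(\tau^\top u)$, where $\tau$ is a unit vector | $h^2+\min(h^{2/D},n^{-2/5})$ |

**Theorem 4.** *For each model in Table 1 there are constants $c,C>0$ such that, for all large $n$,*
$$c\,\psi_n(\log n)^{-3}\le\mathcal B_F(s)\le C\psi_n(\log n)^{1/2}.$$
*A guided estimator attains the upper bound. In model (d) with $\zeta>D/5$, the frontier has exact order $h^{2/D}$. If $\alpha$ or $\tau$ is known, the frontier has exact order $h^2$ in every model.*

Up to logarithms, the four frontiers are flat for $\zeta$ in $(1/5,\lambda)$, $(1/4,\lambda)$, $(1/5,2/5)$, and $(1/5,D/5)$, respectively. At the usual bandwidth $h=n^{-1/5}$, not knowing the parameter costs at most a logarithm. The larger cost appears only when one tries to reduce the bias further.

Model (a) concerns the family of MMU directly, and its lower bound uses only the exponents $0$, $1/2$, and $1$. In model (d), the order $h^{2/D}$ is what a $D$-variate kernel achieves without using the index structure. Hence the curse of dimensionality returns in full when the bias must be polynomially smaller than $n^{-2/5}$.

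There is no conflict with the results of MMU. Their guides have uniformly bounded second derivatives, whereas the guides in (a)–(c) do not.

## 5. CONCLUSION

Under A1–A3, guidance comes within a logarithmic factor of the best bias available at a given variance, in the sense of Theorem 3. The limit is set by the convex hull of the perturbations that a first stage cannot detect. In nonconvex models this hull can make undersmoothing almost useless over a polynomial range of bandwidths.

The results assume Gaussian errors with known variances and a specified residual class. The weights and moment conditions come from a minimax theorem, and we have not studied their computation. A characterization on $F$ alone, when A3 fails for every balanced set with a translate inside $F$, remains open.

## 6. APPENDIX

We use the following consequence of the minimax theorem of Fan (1953).

*Separation.* If $\ell$ is linear, $\gamma\ge0$, and $\ell(d)\le\beta+\gamma\|d\|$ on a convex set $K$, then some $u$ with $\|u\|\le1$ satisfies $\ell(d)\le\beta+\gamma\langle u,d\rangle$ on $K$.

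Indeed, $\ell(d)-\gamma\langle u,d\rangle$ is affine in each argument and weakly continuous in $u$ on the weakly compact unit ball. The minimum over $u$ and the supremum over $d$ can therefore be exchanged.

**Proof of Lemma 1.** Apply separation to $b_w$ on each convex set $F_i-F_j$, and let $U$ consist of the resulting vectors. For $f_1,f_2\in F$, take their approximations from A2. Then

$$b_w(f_1-f_2)\le\beta+\gamma|f_1^\circ-f_2^\circ|_U+2\eta(1+\|w\|)\le\beta'+\gamma|f_1-f_2|_U .$$

Exchanging $f_1$ and $f_2$ gives the absolute value. ∎

**Proof of Theorem 1.** (b) Write $\hat m=\langle w,Y\rangle+(I+J)/2$, where

$$I=\inf_{f\in F}\{b_w(f)+\gamma|Y-f|_U\},\qquad J=\sup_{f\in F}\{b_w(f)-\gamma|Y-f|_U\}.$$

Let $m\in F$. Lemma 1 gives

$$|b_w(f)-b_w(m)|\le\beta'+\gamma|Y-f|_U+\gamma|\xi|_U\qquad\text{for all }f\in F. \tag{11}$$

Using (11) for one side and the choice $f=m$ for the other,

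$$-\beta'-\gamma|\xi|_U\le I-b_w(m)\le\gamma|\xi|_U,\qquad-\gamma|\xi|_U\le J-b_w(m)\le\beta'+\gamma|\xi|_U .$$

Average these and use $\langle w,Y\rangle+b_w(m)=Tm+\xi(w)$. The bound on $E|\xi|_U$ is the usual one for the maximum of $2N^2$ centered normal variables with variances at most one.

(a) The same inequalities, with any fixed member of $F$ in place of $m$, show that $I$ and $J$ are finite for all data. The estimator depends only on the projection of $Y$ onto the span of $w$ and $U$. This projection is a normal vector with identity covariance, and $\hat m$ is a $(\|w\|+\gamma)$-Lipschitz function of it. By the Gaussian Poincaré inequality, its variance is at most the squared Lipschitz constant.

(c) The left side equals $|b_w(\hat f)-b_w(m)|$. Apply (11) and $|Y-\hat f|_U\le|\xi|_U+1$. ∎

**Proof of Lemma 2.** (a) Take expectations under $m_0$. The map $u\mapsto E(\hat t\,\xi(u))$ is linear with norm at most $s$, so it equals $\langle w,u\rangle$ for some $w$ with $\|w\|\le s$.

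If $\|d\|=0$, take $P$ constant. Otherwise put $\delta=\|d\|$ and $Z=\xi(d)/\delta$. The likelihood ratio of $m_0+td$ to $m_0$ is

$$\exp(t\delta Z-t^2\delta^2/2)=\sum_{j\ge0}\frac{(t\delta)^j}{\sqrt{j!}}H_j(Z),$$

where the $H_j$ are the orthonormal Hermite polynomials and the series converges in $L^2$. With $c_j=E(\hat tH_j(Z))$, it follows that

$$\mu(m_0+td)=\sum_{j\ge0}c_j\frac{(t\delta)^j}{\sqrt{j!}},\qquad\sum_{j\ge1}c_j^2\le s^2,\qquad c_1\delta=\langle w,d\rangle .$$

Let $P$ be the sum over $j\le k$, and bound the remainder by the Cauchy–Schwarz inequality. If $\delta^2\le k/16$ and $j>k$, then $\delta^{2j}/j!\le(e\delta^2/j)^j\le4^{-j}$. Summing gives $R_k(\delta)\le2^{-k}$.

(b) By the expansion above, the derivative of $\mu$ in direction $d$ is at most $s\|d\|$ in absolute value at every point. Apply the mean value theorem on the segment from $m$ to $m'$. ∎

**Proof of Theorem 2.** (a) Fix $d\in S$ and take $P$ of degree at most $j$ from Lemma 2. Since $m_0+td\in m_0+S$ for $|t|\le1$, the polynomial

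$$Q(t)=P(t)-Tm_0-t\,Td$$

is bounded in absolute value by $B+sR_j(\|d\|)$ on $[-1,1]$. Bernstein's inequality states that $|Q'(0)|\le j\max_{[-1,1]}|Q|$ for polynomials of degree at most $j$. As $Q'(0)=-b_w(d)$, this proves (7).

Take $j=k$ and note that $s2^{-k}\le B$. Then $|b_w(d)|\le2kB$ when $\|d\|\le\sqrt k/4$. For larger $d$, apply this bound to $\sqrt k\,d/(4\|d\|)\in S$ to get $|b_w(d)|\le8\sqrt kB\|d\|$. This proves (8).

(b) For $d\in F-F$, Lemma 2(b) gives $Td-s\|d\|\le2B$. For $d$ in the convex hull in (6), linearity and (8) give

$$Td-s\|d\|\le b_w(d)\le(2k+8\delta\sqrt k)B.\qquad∎$$

**Proof of Theorem 3.** Write $\delta=\delta_N$ and $M=M(s,\delta)$, and note that $M\ge0$.

Suppose first that $AM/\delta\le\epsilon s$. Separation on the symmetric convex hull in (6) gives $w$ with $\|w\|\le s$ and $|b_w(d)|\le M$ for all $d\in S$ with $\|d\|\le\delta$. Since $S$ is balanced, rescaling gives $|b_w(d)|\le M+M\|d\|/\delta$ on all of $S$. By A3, condition (4) holds with $\beta=AM$ and $\gamma=AM/\delta$. Theorem 1 bounds the standard deviation by $(1+\epsilon)s$ and the left side of (10) by $3AM/2+\eta(1+2s)$.

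Suppose instead that $AM/\delta>\epsilon s$. By (6), condition (4) holds with $w=0$, $\beta=M$, and $\gamma=s$. The standard deviation is at most $s$, and the left side of (10) is at most

$$M/2+s\delta+\eta(1+s)\le M/2+AM/\epsilon+\eta(1+s).$$

Both cases give (10). The bias bound follows from $E\xi(w)=0$. Part (b) follows from (9). ∎

**Proof of Proposition 1.** Let $\mathcal L=\mathbb R^2\times\mathbb R$, with $\|(z,t)\|=|z|$ and $T(z,t)=t$. Let $e_1,e_2,e_3\in\mathbb R^2$ be the cube roots of unity, and put

$$F=\{(te_i,t):\ |t|\le\sqrt q,\ i=1,2,3\}.$$

As $e_1+e_2+e_3=0$, we have $M(s,\sqrt q)\ge\sqrt q$ for every $s$.

Let $C_q$ be the Chebyshev polynomial of degree $q$, and put

$$p(t)=t-(-1)^{(q-1)/2}q^{-1/2}C_q(t/\sqrt q).$$

Then $|p(t)-t|\le q^{-1/2}$ for $|t|\le\sqrt q$. The linear term cancels, so $p(t)=\sum_jp_jt^j$ over odd $j$ with $3\le j\le q$. The absolute coefficients of $C_q$ sum to at most $3^q$, so $\sum_j|p_j|q^{j/2}\le3^q$. The polynomial

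$$P(z)=\sum_jp_j(z_1^3-3z_1z_2^2)(z_1^2+z_2^2)^{(j-3)/2}$$

satisfies $P(te_i)=p(t)$. For complex $z$ it satisfies $|P(z)|\le3^{q+1}e^{\sqrt q|z|}$.

With $Z\sim N(0,I_2)$, the function $\hat P(y)=EP(y+\mathrm iZ)$ is real and unbiased for $P(z)$, and $|\hat P(y)|\le e^{Cq+\sqrt q|y|}$. Set it to zero when $|y|>C'\sqrt q$. For a large absolute constant $C'$, the Gaussian tail bound shows that this changes its mean on $F$ by at most $e^{-q}$. The resulting estimator is bounded by $s=e^{C''q}$ and has bias at most $B=2/\sqrt q$ on $F$. Both claims follow. ∎

**Proof of Theorem 4.** Constants may depend on $\lambda,\zeta,D$, and $\chi$. Write $\|\cdot\|_2$ for the ordinary $L^2$ norm on the cube and $K_\rho=\rho^{-1}K(\cdot/\rho)$. The smoother $\int\kappa\,dY$ has standard deviation $n^{-1/2}\|\kappa\|_2$. For a fixed univariate kernel and $\rho=C_0h$, this is at most $s/2$ once $C_0$ is large.

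*Upper bounds.* Each model is convex for fixed $\alpha$ or $\tau$, and its members are Lipschitz in that parameter in the supremum norm on the cube. A grid gives A2 with $\log N=O(\log n)$ and $\eta(1+s)\le h^2$. By Theorem 1, any solution of (4) with $\|w\|+\gamma\le s$ yields

$$\mathcal B_F(s)\le C\big(\beta+\gamma\sqrt{\log n}+h^2\big). \tag{12}$$

In models (a), (c), and (d) we shall prove that

$$|d(0)|\le C\rho^2+C(n\rho)^{-1/2}\|d\|\qquad\text{for all }d\in F-F \tag{13}$$

when $\rho\le1/4$, with the added restriction $\rho\ge2n^{-\lambda}$ in (a). Taking $w=0$ and $\rho=C_0\max(h,n^{-1/5})$ in (12) then gives the bound $C(h^2+n^{-2/5}\sqrt{\log n})$. In (a), this choice of $\rho$ is permitted when $\zeta<\lambda$.

(a) Let $d=g^\alpha r-g^{\tilde\alpha}\tilde r$. On $\pm[\rho/2,\rho]$ it agrees with $d_\pm=e^{\pm\alpha}r-e^{\pm\tilde\alpha}\tilde r$, whose second derivatives are bounded on $\mathbb R$. Use a bounded kernel supported on $\pm[1/2,1]$, with integral one and first moment zero. Taylor's theorem and the Cauchy–Schwarz inequality bound $|d_\pm(0)|$ by the right side of (13). The number $d(0)=r(0)-\tilde r(0)$ lies between

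$$e^{-\alpha}d_+(0)=r(0)-e^{\tilde\alpha-\alpha}\tilde r(0)\quad\text{and}\quad e^{\alpha}d_-(0)=r(0)-e^{\alpha-\tilde\alpha}\tilde r(0).$$

This proves (13).

If $\zeta>\lambda$, use $K_\rho$ with $\rho=C_0h$, where $K$ is bounded and compactly supported, has integral one, and has vanishing moments of orders $1,\dots,p-1$. Its bias on $g^\alpha(u)(r(0)+r'(0)u)$ is $O((n^\lambda h)^p)$, which is $O(h^2)$ for a large fixed $p$. The Taylor remainder of $r$ contributes $O(h^2)$. Thus (4) holds with $\beta=Ch^2$ and $\gamma=0$.

(b) Write $d=p+r$, where $r\in2\mathcal R$ and $p$ belongs to a translation invariant space $V$ of trigonometric sums of dimension at most four. We use a standard averaging argument (cf. Borwein and Erdélyi, 2006). The squares of an orthonormal basis of $V$ in $L^2[-1/4,1/4]$ sum to at most $8$ at some point of that interval. The Cauchy–Schwarz inequality at that point, followed by translation, gives

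$$f(0)^2\le8\int_{-1/2}^{1/2}f^2\qquad\text{for all }f\in V.$$

Let $K$ be the uniform density on $[-1,1]$, let $\rho=C_0h$, and put $\mathcal Ef=f-K_\rho*f$. Then $\mathcal Ep\in V$, $|\mathcal Er|\le Ch^2$, and $\mathcal Ep=\mathcal Ed-\mathcal Er$. Hence $|\mathcal Ed(0)|\le Ch^2+C\|d\|_2$. Thus (4) holds with $\beta=Ch^2$ and $\gamma=Cn^{-1/2}=o(s)$.

If $\zeta>\lambda$, take instead an even Schwartz kernel whose Fourier transform equals one on $[-1,1]$. For large $n$, $K_\rho$ reproduces every sinusoid in the model and has bias $O(h^2)$ on $\mathcal R$. Restricting it to $[-1,1]$ adds $O(h^2)$. Thus $\beta=Ch^2$ and $\gamma=0$ suffice.

(c) On $[-\rho,\rho]$, $d$ is uniformly within $C\rho^2$ of a continuous piecewise linear function $p$ with at most two knots. On a piece of length at least $\rho/2$, $|p|$ is at most $C\rho^{-1/2}$ times its $L^2$ norm there. If a piece containing zero is shorter, both of its neighbors have length at least $\rho/2$, and $p(0)$ lies between the values at their inner endpoints. This proves (13).

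Since $F$ is uniformly Lipschitz, an ordinary kernel also gives bias $O(h)$. Use the better of the two estimators.

(d) Let $\kappa_\tau$ be the uniform density on the product of $[-\rho,\rho]\tau$ and the ball of radius $1/4$ in $\tau^\perp$. Put $\mathcal E_\tau f=f-\kappa_\tau*f$. As in Goldenshluger and Lepski (2009), we use the fact that these operators commute. Each has norm at most two on bounded functions, and $|\mathcal E_\tau f|\le\rho^2$ for members of $F$ with index $\tau$.

If $d$ is a difference with indices $\tau$ and $\tilde\tau$, it follows that $|\mathcal E_\tau\mathcal E_{\tilde\tau}d(0)|\le4\rho^2$. Moreover,

$$d(0)-\mathcal E_\tau\mathcal E_{\tilde\tau}d(0)=\int(\kappa_\tau+\kappa_{\tilde\tau}-\kappa_\tau*\kappa_{\tilde\tau})\,d .$$

This kernel is supported in the unit ball and has $L^2$ norm at most $C\rho^{-1/2}$. This proves (13).

A symmetric $D$-variate kernel with bandwidth of order $h^{1/D}$ also gives bias $O(h^{2/D})$, with no logarithm.

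*Lower bounds.* Fix a smooth, compactly supported $\phi$ with $\phi(0)=1$ and $\int\phi^2$ sufficiently small. For small $c$, the residual $r=ch^2\phi(\cdot/h)$ lies in $\mathcal R$. For any fixed $\alpha$ or $\tau$, comparing it with $r=0$ gives $d\in F-F$ with $d(0)=ch^2$ and $s\|d\|\le ch^2/2$. Lemma 2(b) then yields $\mathcal B_F(s)\ge ch^2/4$.

In (a), (b), and (d), the set $S=F-m_0$ is balanced, with $m_0=g$ in (a) and $m_0=0$ otherwise. If $M(s,1)\ge cn^{-a}$ for a fixed $a$, then (9) gives $\mathcal B_F(s)\ge c'n^{-a}/\log n$, because $k=O(\log n)$ at that bias level. It remains to bound $M(s,1)$. The integrals over $\tau$ used below are $L^2$ limits of finite averages with the same value at zero, so they may be inserted in (6).

(a) Let $\zeta<\lambda$, $\rho=n^{-1/5}$, and $r=c\rho^2\phi(\cdot/\rho)$. For small $c$, the functions $\pm g^\alpha r$ belong to $S$ and have norm at most one. Their convex hull contains

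$$\bar d=\frac{2\cosh(1/2)\,g^{1/2}-g-1}{2\cosh(1/2)+2}\;r .$$

The numerator vanishes when $g=e^{\pm1}$ and is positive when $g=1$. Thus $\bar d$ is supported on $[-n^{-\lambda},n^{-\lambda}]$ and $\bar d(0)=c'\rho^2$. Also $s\|\bar d\|\le C\rho^2(n^\lambda h)^{-1/2}=o(\rho^2)$. Hence $M(s,1)\ge cn^{-2/5}$.

(b) Let $\zeta<\lambda$. The functions $\frac12n^{-1/2}\cos\tau u$ have norm at most one. Their average over $\tau\in[0,n^\lambda]$ is

$$\bar d(u)=\frac{\sin(n^\lambda u)}{2\sqrt n\,n^\lambda u}.$$

Here $\bar d(0)=\frac12n^{-1/2}$ and $s\|\bar d\|\le Cn^{-1/2}(n^\lambda h)^{-1/2}=o(n^{-1/2})$. Hence $M(s,1)\ge cn^{-1/2}$.

(d) Let $\omega$ have a smooth density with compact support in $(1,2)$, and put $\phi_1(t)=E\cos\omega t$. This is a Schwartz function. For $\rho\le n^{-1/5}$ and small $c$, the functions

$$d_\tau(u)=c\rho^2\phi_1(\tau^\top u/\rho)$$

belong to $F$ and satisfy $\|d_\tau\|^2\le n\rho^5\le1$.

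Averaging over uniform $\tau$ gives $\bar d=c\rho^2\Phi(\cdot/\rho)$, where $\Phi$ is the characteristic function of $\omega\tau$. This vector has a bounded, compactly supported density, so $\Phi\in L^2(\mathbb R^D)$. Therefore

$$M(s,1)\ge c\rho^2\big(1-C(\rho^D/h)^{1/2}\big).$$

Taking $\rho=c_1\min(n^{-1/5},h^{1/D})$ with $c_1$ small gives the required bound.

If $\zeta>D/5$, then $\|d_\tau\|$ is bounded by a negative power of $n$. A large fixed $j$ makes $sR_j(\|d_\tau\|)=o(\rho^2)$. Averaging (7) over $\tau$ then gives $c'\rho^2\le b_w(\bar d)\le jB+o(\rho^2)$, with no logarithm.

(c) Let an estimator have standard deviation at most $s$ everywhere and bias at most $B$ on $F$. For small $a>0$, put $\rho=C_1\sqrt a$, where $C_1^2\ge\sup|\chi''|$. Then

$$f_t(u)=|u-at|+at\,\chi(u/\rho),\qquad|t|\le1,$$

belongs to $F$, and $f_t(0)=a|t|$. Write

$$f_t=f_0+td+e_t,\qquad d(u)=a\big(\chi(u/\rho)-\operatorname{sign}u\big).$$

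The remainder $e_t$ is supported between $0$ and $at$ and is bounded by $2a$. Thus $s\|e_t\|\le2a\sqrt{a/h}$. Also $\|d\|^2\le2na^2\rho\le1/16$ when $a\le cn^{-2/5}$.

By both parts of Lemma 2, for every $j\ge1$ some polynomial $P$ of degree at most $j$ satisfies

$$\sup_{|t|\le1}\big|P(t)-a|t|\big|\le B+s2^{-j}+2a\sqrt{a/h}.$$

By Bernstein (1914), every such polynomial is at uniform distance at least $c_0a/j$ from $a|t|$ on $[-1,1]$, where $c_0>0$ is absolute. Take $j=\lceil C_2\log n\rceil$ and $a=c\min(n^{-2/5},h/j^2)$, with $C_2$ large and $c$ small. The last two terms then sum to at most $c_0a/(2j)$. Hence

$$B\ge\frac{c_0a}{2j}\ge\frac{c'\min(h,n^{-2/5})}{(\log n)^3}.$$

*Known $\alpha$ or $\tau$.* The lower bound of order $h^2$ was proved above. In (a), apply the weights $K_\rho/g^\alpha$ to the residuals from $g$, with $K$ uniform and $\rho=C_0h$. This gives bias $O(h^2)$.

In (b)–(d), the inequalities above with $\rho=C_0h$ give (4) with $\beta=Ch^2$ and $\|w\|+\gamma\le s$. The model is now convex, so separation yields $w'=w+\gamma u$ with $|b_{w'}|\le\beta$ on $F-F$. For any fixed $f\in F$, the estimator $\langle w',Y\rangle+b_{w'}(f)$ has standard deviation at most $s$ and bias at most $Ch^2$. ∎
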